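\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\oPi}{\overline{\Pi}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Hybrid band strategies for L\'evy processes]{Hybrid periodic and extraordinary dividends for L\'evy processes with two-sided jumps: optimality of a single band}
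\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\'erez and Yamazaki \cite{PY} studied the dividend problem in which free payments at Poisson dates are combined with costly payments at arbitrary times. In the dual model with positive mean, they showed that barrier strategies are optimal. We solve the problem for a surplus that can also jump downward, allowing both proportional and fixed costs on the extraordinary payments. For an integrable L\'evy process whose downward jumps have a log-convex density and whose upward jumps have a nonincreasing density, the value function is first concave and then convex. Periodic dividends follow a barrier, and extraordinary dividends are paid on a single interval, which is empty, bounded, or a half-line according to two thresholds for the proportional cost. The bounded case, in which hybrid barrier strategies fail, arises even for a profitable firm without fixed costs. With heavy-tailed losses it arises for some costs at every discount rate and every frequency of dates. If there is no fixed cost and the proportional cost is at most an explicit level, a log-convex loss tail suffices and the upward jumps may be arbitrary.

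\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 91G05
\end{abstract}
\maketitle

\section{Introduction}

De Finetti's problem asks how a firm should distribute its surplus when every payment brings ruin closer. The answer one hopes for is a barrier. For a spectrally negative L\'evy surplus this can fail \cite{AM}, but it is correct if the L\'evy density is completely monotone \cite{L08} or log-convex \cite{KRS}, or if the L\'evy tail is log-convex \cite{LR}. Assumptions of this kind also give barrier-type solutions under fixed costs \cite{L09} and when payments are restricted to Poisson dates \cite{NPYY}. In the dual (spectrally positive) model, a barrier is optimal whatever the shape of the L\'evy measure \cite{BKY}.

This paper concerns the hybrid problem of Avanzi, Tu and Wong \cite{ATW}. \emph{Periodic} dividends can be paid free of charge at the arrival times of a Poisson process with rate $r$. \emph{Extraordinary} dividends can be paid at any time, but a payment of size $l$ is worth only $\beta l-K$, where $0\le\beta\le1$ and $K\ge0$. All payments are discounted at rate $q$, so a unit received at the next date has present value
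\[
\theta:=r/(q+r).
\]
For $K=0$, Brownian motion was treated in \cite{ATW} and the dual model with positive mean in \cite{PY}. In \cite{PY}, a pure periodic barrier is optimal if $\beta\le\theta$, a pair of barriers if $\theta<\beta<1$, and a pure continuous barrier if $\beta=1$. Avanzi, Lau and Wong \cite{ALW} added fixed costs in the Brownian model. With downward jumps, and hence in the classical insurance model, hybrid barrier strategies have been evaluated \cite{PY2}, but we know of no optimality result.

Our aim is to solve the problem with jumps in both directions. We assume that the downward jumps have a log-convex density and the upward jumps a nonincreasing one, and we show that a \emph{hybrid band strategy} is optimal (Theorem \ref{thm_main}). At each date the surplus in excess of a level $a$ is paid. Between dates, the surplus is brought down to a level $c\ge a$ whenever it lies in an interval $\cB$. There is a threshold $\beta_*\le\theta$, determined by the pure periodic problem and $K$, for which $\cB$ can be taken as follows (Theorem \ref{thm_regimes}):
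\begin{center}
\begin{tabular}{c|c|c}
$\beta\le\beta_*$ & $\beta_*<\beta<\theta$ & $\beta>\beta_*$ and $\beta\ge\theta$\\ \hline
$\cB=\varnothing$ & $\cB=[b_1,b_2]$, $b_2<\infty$ & $\cB=[b_1,\infty)$
\end{tabular}
\end{center}
For $K=0$ and $\beta\ge\theta$, we need only a log-convex loss tail, and the upward jumps are arbitrary. This contains the hybrid barrier theorem of \cite{PY}.

The middle regime is absent from \cite{PY}. In it, the firm pays extraordinary dividends when its surplus is moderate but not when it is large. A marginal unit held until the next date is lost if a large claim ruins the firm first, so it can be worth less than $\theta$; at a high surplus that risk is negligible. For small $K$, including $K=0$, this regime is present for all $q$ and $r$ if the losses are heavy-tailed, and for some $q$ and $r$ as soon as there are any downward jumps (Proposition \ref{prop_occurs}). Its closest precursor is the bounded liquidation region found in \cite{ALW} for Brownian motion with negative drift. Here the firm may be profitable, and the payment need not close it.

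The proof has three steps.
\begin{enumerate}
\item We approximate the problem on a finite lattice and show that the marginal value of surplus first decreases and then increases. A local hump is excluded by comparing the Bellman equation at three points.
\item We pass to the limit and read off $a$, $c$ and $\cB$ from the limiting function.
\item We verify optimality by applying It\^o's formula to one-sided mollifications of this function.
\end{enumerate}

Markov chain approximation is a standard tool \cite{KD}, and proving a shape property by a maximum principle at several points is in the spirit of Korevaar \cite{Kor}. The role of log-convexity in dividend problems is known from \cite{KRS,L09,LR}. The new ingredient is the three-point argument of Proposition \ref{prop_shape}, which needs neither scale functions nor smooth fit. Periodic dividends with two-sided jumps have been studied under compulsory capital injection \cite{MNP,Noba}. There the value function is concave, whereas here it need not be. We do not claim that our assumptions on the jumps are necessary.

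Section \ref{sec_problem} states the problem, Section \ref{sec_strategies} constructs the strategies, and Section \ref{sec_verif} gives a verification lemma. The three steps are carried out in Sections \ref{sec_lattice}, \ref{sec_levels} and \ref{sec_opt}. Section \ref{sec_regimes} identifies the regimes. Section \ref{sec_sn} determines $b_2$ through the scale function in the spectrally negative case and solves an example with exponential claims. Two technical proofs are given in the appendices.

We write $\Delta\zeta(t):=\zeta(t)-\zeta(t-)$ and $\overline\zeta(t):=\sup_{s\le t}\zeta(s)$ for a process $\zeta$, and $f'$ for the right derivative of a function $f$. The variable $\mathbf e_p$ is exponential with rate $p$ and independent of everything else. Constants $C$ may change from line to line.

\section{Problem formulation}\label{sec_problem}

\subsection{L\'evy processes}
Let $X$ be a L\'evy process with $X(0)=0$ and $\E|X(1)|<\infty$. Its mean $\mu:=\E X(1)$ may have either sign. Its generator is
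\[
\cL g(x)=\mu g'(x)+\frac{\sigma^2}2g''(x)+\int\big[g(x+z)-g(x)-zg'(x)\big]\Pi(\dd z),
\]
where $\int(z^2\wedge|z|)\Pi(\dd z)<\infty$. The \emph{loss tail} is $\oPi(x):=\Pi(-\infty,-x]$, $x>0$.

We call $X$ \emph{regular} if $\inf\{t>0:X(t)<0\}=0$ a.s. Otherwise this time is a.s.\ positive, and $X$ has bounded variation and nonnegative drift \cite[Theorems 43.20 and 47.1]{Sato}.

\subsection{Problem}
Fix $q,r>0$, $\beta\in[0,1]$ and $K\ge0$, and put
\[
\lambda:=q+r,\qquad\theta:=r/\lambda,\qquad\kappa:=\beta\vee\theta.
\]
Let $N^r$ be a Poisson process of rate $r$, independent of $X$. Its jump times are the \emph{dates}. We use the usual augmentation of the filtration generated by $(X,N^r)$.

A strategy is a pair $\pi=(L_p,L_e)$. The periodic dividends are $L_p(t)=\int_{[0,t]}\nu(s)\,\dd N^r(s)$, with $\nu\ge0$ predictable. The extraordinary dividends $L_e$ are adapted, nondecreasing and right-continuous, with $L_e(0-)=0$. If $K>0$, then $L_e$ must be a step function with locally finitely many jumps. For initial capital $x\ge0$, the surplus and the ruin time are
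\[
U(t):=x+X(t)-L_p(t)-L_e(t),\qquad\eta:=\inf\{t\ge0:U(t)<0\}.
\]
For $t\le\eta$ we require that $\nu(t)\le U(t-)$, and that $U(t)\ge0$ whenever $\Delta L_e(t)>0$. If both kinds of dividend are paid at once, the periodic one comes first.

The expected net present value (NPV) of $\pi$ and the value function are
\[
v_\pi(x):=\E\int_{[0,\eta]}\e^{-qt}\big(\dd L_p(t)+\beta\,\dd L_e(t)\big)-K\,\E\sum_{t\le\eta}\e^{-qt}1_{\{\Delta L_e(t)>0\}},\qquad v(x):=\sup_\pi v_\pi(x).
\]
The first expectation is finite, because
\begin{equation}\label{budget}
L_p(t)+L_e(t)\le x+\overline X(t),\qquad t\le\eta.
\end{equation}
A rule for paying dividends is called \emph{optimal} if it attains $v(x)$ for every $x\ge0$.

A function on $(0,\infty)$ is \emph{log-convex} if it is positive with convex logarithm, or identically zero.

\begin{assump}\label{assump}
One of the following holds.
\begin{enumerate}
\item[(A)] $K=0$, $\beta\ge\theta$, and $\oPi$ is log-convex.
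\item[(B)] $\Pi$ has a density $\varpi$ such that, on $(0,\infty)$, $z\mapsto\varpi(-z)$ is log-convex and $z\mapsto\varpi(z)$ is nonincreasing.
\end{enumerate}
\end{assump}

This is assumed from Section \ref{sec_lattice} on. Integrals of log-convex functions are log-convex, so (B) also makes $\oPi$ log-convex.

\begin{remark}
Condition (B) holds whenever both $\varpi(-z)$ and $\varpi(z)$ are completely monotone in $z>0$, as in the Kou, variance gamma and normal inverse Gaussian models. It also covers the Cram\'er--Lundberg model, with or without diffusion, with exponential or Pareto (Lomax) claims, or with gamma or Weibull claims of shape at most one.
\end{remark}

\section{Hybrid band strategies}\label{sec_strategies}

Fix $a\in[0,\infty]$ and a set $\cB$ that is either empty or of the form $[b_1,b_2]\cap\R$. In the second case fix also $c$, with
\[
a\le c\le b_1<b_2\le\infty,\qquad c<b_1\ \text{ if }K>0,\qquad c=b_1\ \text{ if }K=0.
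\]
The \emph{hybrid band strategy} $\pi_{a,c,\cB}$ pays the periodic dividends $\nu(t)=(U(t-)-a)^+$. If $\cB=\varnothing$, it pays nothing else. Otherwise it acts between dates as follows.

\subsection{The case with a fixed cost}
Each time the surplus enters $\cB$, it is reduced to $c$. Between two such times $X$ must rise by at least $b_1-c$, so these times do not accumulate.

\subsection{The case without a fixed cost}
From a level $y\le b_2$ at time $s$, the surplus is reflected at $b_1$. That is, the extraordinary dividends paid over $[s,t]$ are $\sup_{s\le u\le t}(y+X(u)-X(s)-b_1)^+$. This continues until the next date, or until the first time $t$ with $U(t-)+\Delta X(t)>b_2$, at which nothing is paid. From a level above $b_2$, nothing is paid until the next date or until the surplus enters $(-\infty,b_2]$. Every exit from $(-\infty,b_2]$ needs a jump larger than $b_2-b_1$, so these stages do not accumulate.

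\subsection{Special cases}
For $\cB=\varnothing$ we obtain the \emph{pure periodic barrier strategy}. For $b_2=\infty$ we obtain the \emph{hybrid barrier strategies} of \cite{ATW,PY} when $K=0$, and of \cite{ALW} when $K>0$. If $K=0$, $b_2=\infty$ and $a=b_1$, no periodic dividend is paid and we have the classical barrier strategy.

\section{Sufficient conditions for optimality}\label{sec_verif}

Let $\mathcal V$ be the set of functions on $\R$ that vanish on $(-\infty,0)$ and are nonnegative, nondecreasing and uniformly continuous on $[0,\infty)$. For $f\in\mathcal V$ and $x\ge0$, put
\[
\cH f(x):=\max_{0\le y\le x}\{f(y)+x-y\}.
\]
Fix a smooth probability density $\rho$ supported in $[1/2,1]$, and write $g_\eps(x):=\int g(x+\eps y)\rho(y)\,\dd y$ for $0<\eps\le1$. Then $f_\eps$ is smooth on $\R$ with bounded first and second derivatives. As $\eps\downarrow0$, $f_\eps\to f$ and $(\cH f)_\eps\to\cH f$ uniformly on $[0,\infty)$. Define
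\begin{equation}\label{phi_eps}
\phi_\eps(x):=(\lambda-\cL)f_\eps(x)-r(\cH f)_\eps(x),\qquad x\ge0.
\end{equation}

\begin{lemma}[Verification lemma]\label{lem_verif}
Suppose that $f\in\mathcal V$, that $\phi_\eps\ge0$ for every $\eps$, and that
\begin{equation}\label{constraint}
f(x)\ge f(y)+\beta(x-y)-K,\qquad0\le y\le x.
\end{equation}
Then $f\ge v$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Take $\pi$ with $v_\pi(x)>-\infty$. Let $v^t_\pi(x)$ be its expected NPV up to time $t$, and let $L_e^c$ be the continuous part of $L_e$. Apply It\^o's formula \cite[Theorem II.32]{Protter} to $\e^{-qs}f_\eps(U(s))$ and compensate the jumps of $X$ and $N^r$, which are never simultaneous. The local martingales are true martingales, by the bounds on the derivatives of $f_\eps$, the integrability of $X$, and \eqref{budget}. Hence
\begin{equation}\label{ito}
f_\eps(x)=v^t_\pi(x)+\E\big[\e^{-q(t\wedge\eta)}f_\eps(U(t\wedge\eta))\big]+R_1+R_2+R_3,
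\end{equation}
where
\begin{align*}
R_1&:=\E\int_0^{t\wedge\eta}\e^{-qs}\phi_\eps(U(s))\,\dd s,\\
R_2&:=r\,\E\int_0^{t\wedge\eta}\e^{-qs}\big[(\cH f)_\eps(U(s-))-\nu(s)-f_\eps(U(s-)-\nu(s))\big]\dd s,\\
R_3&:=\E\int_0^{t\wedge\eta}\e^{-qs}\big[f_\eps'(U(s))-\beta\big]\dd L^c_e(s)\\
&\qquad+\E\sum_{s\le t\wedge\eta,\ \Delta L_e(s)>0}\e^{-qs}\big[f_\eps(U(s)+\Delta L_e(s))-f_\eps(U(s))-\beta\Delta L_e(s)+K\big].
\end{align*}
By averaging, $f_\eps$ satisfies \eqref{constraint}, and $(\cH f)_\eps(y)\ge l+f_\eps(y-l)$ for $0\le l\le y$. Also $L_e^c=0$ if $K>0$, and $f_\eps'\ge\beta$ on $[0,\infty)$ if $K=0$. Thus $R_1,R_2,R_3\ge0$ and $f_\eps(x)\ge v^t_\pi(x)$. Let $t\to\infty$ and then $\eps\downarrow0$.
\end{proof}

\section{The shape of the value function on a lattice}\label{sec_lattice}

\subsection{The approximating chain}
For $0<h\le1$, let $[z]_h$ be $z$ rounded toward zero to a multiple of $h$, and put $d_h:=\mu-\int[z]_h\,\Pi(\dd z)$. Let $X^h$ be the compound Poisson process that jumps by $kh$ at rate $p_k$ and by $-kh$ at rate $m_k$, $k\ge1$, where
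\begin{align*}
p_k&:=\Pi[kh,(k+1)h)+1_{\{k=1\}}\Big(\frac{\sigma^2}{2h^2}+\frac{d_h^+}h\Big),\\
m_k&:=\Pi(-(k+1)h,-kh]+1_{\{k=1\}}\Big(\frac{\sigma^2}{2h^2}+\frac{d_h^-}h\Big).
\end{align*}
Its mean is $\mu$. We denote its generator on functions on $\R$ by $\cL^h$. On sequences we write
\[
\cQ g(n):=\sum_{k\ge1}p_k[g(n+k)-g(n)]+\sum_{k\ge1}m_k[g(n-k)-g(n)].
\]
The following routine facts are proved in Appendix \ref{app_chain}.

\begin{lemma}\label{lem_chain}
As $h\downarrow0$, the following hold.
\begin{enumerate}
\item If $g^h\to g$ in $C^2$ on compact sets and $|g^h(x)|\le C(1+|x|)$, then $\cL^hg^h\to\cL g$ pointwise.
\item $X^h\to X$ in law on the Skorokhod space, and $\E\overline{X^h}(t)\le C(\sqrt t+t)$ for all $h$ and $t$.
\item If $X$ is not regular, then $\sigma=0$ and $d_h^-\to0$.
\end{enumerate}
\end{lemma}

Put $M_n:=\sum_{k\ge n}m_k$, so that $M_n=\oPi(nh)$ for $n\ge2$. Raising the first term of a sequence preserves log-convexity and the property of being nonincreasing. So $(M_n)$ is log-convex. Under (B), $(p_k)$ is nonincreasing, and $(m_k)$ is log-convex and, being summable, nonincreasing. When $\oPi\equiv0$, log-convexity here means that all terms after the first vanish.

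The next lemma describes how the values to the left of a point $i$ act, through downward jumps, on the points to its right.

\begin{lemma}\label{lem_memory}
Let $i\ge1$, $w_0,\dots,w_{i-1}\ge0$ and $l\in\R$, and put
\[
P(n):=\sum_{y=0}^{i-1}w_y\,m_{n-y}-lM_n,\qquad n\ge i.
\]
\begin{enumerate}
\item If $j>i$ and $P(j)>0$, then $P(j)\le P(i)$.
\item Under \textup{(B)}, $P(n+2)-P(n+1)\ge\min\{P(n+1)-P(n),\,0\}$ for $n\ge i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\oPi\equiv0$, then $P(n)=0$ for $n>i$ and both claims are clear. Suppose $\oPi>0$.

(1) The ratios $\alpha_k:=M_{k+1}/M_k\in(0,1]$ are nondecreasing. For $k\le n$,
\[
m_{k+1}=M_k\alpha_k(1-\alpha_{k+1})\le\alpha_km_k\le\alpha_nm_k.
\]
Hence $P(n+1)\le\alpha_nP(n)$. So $P(n+1)>0$ implies $P(n)\ge P(n+1)$, and we iterate.

(2) The same computation with $\alpha_k':=m_{k+1}/m_k\in(0,1]$ and $\delta_k:=m_k-m_{k+1}$ gives $\delta_{k+1}\le\alpha_n'\delta_k$ for $k\le n$. Since $P(n+1)-P(n)=lm_n-\sum_yw_y\delta_{n-y}$, we obtain
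\[
P(n+2)-P(n+1)\ge\alpha_n'[P(n+1)-P(n)].\qedhere
\]
\end{proof}

\subsection{The Bellman equation}
Consider the dividend problem for $X^h$ with payments in multiples of $h$. We make one change: any surplus above $\bar nh$, where $\bar n:=\lceil h^{-2}\rceil$, is paid out at once at the net price $\kappa$ and without fixed cost. This is a discounted decision problem with finitely many states \cite[Chapters 6 and 11]{Put}.

Let $V(n)=V^h(n)$ be its value at surplus $nh$. Thus $V(n)=0$ for $n<0$, and $V(n)=V(\bar n)+\kappa h(n-\bar n)$ for $n>\bar n$. For $0\le n\le\bar n$, put
\[
H(n):=\max_{0\le j\le n}\{V(j)+h(n-j)\},\qquad\phi(n)=\phi^h(n):=\lambda V(n)-\cQ V(n)-rH(n).
\]
With $\Lambda:=\sum_k(p_k+m_k)$, the value of waiting at $j$ for the next jump or date is $V(j)-\phi(j)/(\lambda+\Lambda)$. The Bellman equation is therefore
\[
V(n)=\max_{0\le j\le n}\Big\{\beta h(n-j)-K1_{\{j<n\}}+V(j)-\frac{\phi(j)}{\lambda+\Lambda}\Big\}.
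\]
Two successive payments can be merged, so it implies that, for $0\le j\le n\le\bar n$,
\begin{equation}\label{bellman}
\phi(n)\ge0,\qquad V(n)\ge V(j)+\beta h(n-j)-K.
\end{equation}
If $\phi(n)>0$, the second inequality is an equality for some $j<n$. In particular $\phi(0)=0$. All net prices are at most one, so as in \eqref{budget},
\begin{equation}\label{V_bound}
0\le V(n)\le nh+\E\overline{X^h}(\mathbf e_q\wedge\tau^h_n)\le nh+C,\qquad n\ge0,
\end{equation}
where $\tau_n^h:=\inf\{t:nh+X^h(t)<0\}$.

Define the marginal value $u(n):=[V(n)-V(n-1)]/h$ for $n\in\Z$. Then $u(n)=0$ for $n<0$, $u(0)\ge0$, and $u(n)=\kappa$ for $n>\bar n$. Let
\[
\Gamma(l):=\lambda l-r(l\vee1).
\]
This function is strictly increasing, and $\Gamma(\theta)=0$.

\begin{lemma}\label{lem_subsuper}
Let $1\le n\le\bar n$.
\begin{enumerate}
\item If $\phi(n)>0$, then $u(n)\le\beta\le u(n+1)$.
\item If $u(n)>u(n+1)$, then $\cQ u(n)\ge\Gamma(u(n))$.
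\item Suppose that $n=1$ or $u(n-1)>u(n)$. Suppose also that $u(n)\le1$ or $u(n)=\min_{1\le y\le n}u(y)$. Then $\cQ u(n)\le\Gamma(u(n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $j<n$ with $V(n)=V(j)+\beta h(n-j)-K$. Apply \eqref{bellman} with this $j$ at $n-1$ and at $n+1$. For $n=\bar n$, use $u(\bar n+1)=\kappa\ge\beta$ in place of the latter.

For (2) and (3), take differences in the definition of $\phi$:
\begin{equation}\label{diff}
\frac{\phi(n)-\phi(n-1)}h=\lambda u(n)-\cQ u(n)-rD(n),\qquad D(n):=\frac{H(n)-H(n-1)}h.
\end{equation}
Since $H(n)=\max\{H(n-1)+h,V(n)\}$, we have $1\le D(n)\le u(n)\vee1$.

In (2), part (1) gives $\phi(n)=0$. The left side of \eqref{diff} is then nonpositive, and the claim follows.

In (3), $\phi(n-1)=0$, so the left side is nonnegative. It remains to see that $D(n)=u(n)\vee1$. This is clear if $u(n)\le1$. Otherwise $u>1$ on $\{1,\dots,n\}$, so $H=V$ on $\{0,\dots,n\}$.
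\end{proof}

\subsection{The three-point argument}
In this subsection intervals are intervals of integers. Let $n_0\le\bar n+1$ be the least positive integer such that $u$ is nondecreasing on $[n_0,\infty)$. Then $u\le\kappa$ on $[n_0,\infty)$.

\begin{proposition}\label{prop_shape}
The sequence $u$ is nonnegative, and nonincreasing on $[1,n_0]$. Under \textup{(A)} it is nonincreasing on $[1,\infty)$.
\end{proposition}

\begin{proof}
Suppose $u$ had a negative minimum, first attained at $n$. Lemma \ref{lem_subsuper}(3) would give $0\le\cQ u(n)\le\Gamma(u(n))<0$. So $u\ge0$. Under (A), \eqref{bellman} gives $u\ge\beta=\kappa$ on $[1,\infty)$, and hence $u=\kappa$ on $[n_0,\infty)$. It remains to prove monotonicity on $[1,n_0]$.

Suppose it fails. Choose $1\le i<j\le n_0$ maximizing $u(j)-u(i)>0$, with $j$ as large as possible and then $i$ as small as possible. Then
\begin{equation}\label{extreme}
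u\ge u(i)\ \text{ on }[1,j],\qquad u\le u(j)\ \text{ on }[i,n_0].
\end{equation}
By the definition of $n_0$ we have $u(n_0-1)>u(n_0)$. Hence $u(j)>u(n_0)$ and $j<n_0$. By the choice of the pair, $u(j)>u(j+1)$, and either $i=1$ or $u(i-1)>u(i)$. Lemma \ref{lem_subsuper} now gives
\begin{equation}\label{ij}
\cQ u(j)\ge\Gamma(u(j))>\Gamma(u(i))\ge\cQ u(i).
\end{equation}

Let $\hat u(n):=u((n\vee i)\wedge n_0)$, $n\in\Z$. On $[i,n_0]$ we have $\cQ u=\cQ\hat u+G$, where $G:=P+F$ and
\[
P(n):=\sum_{y<i}[u(y)-u(i)]\,m_{n-y},\qquad F(n):=\sum_{y>n_0}[u(y)-u(n_0)]\,p_{y-n}.
\]
The sequence $P$ has the form required in Lemma \ref{lem_memory}, with $l=u(i)$, $w_0=u(0)$ and $w_y=u(y)-u(i)\ge0$ for $1\le y<i$.

By the choice of the pair, $\hat u(j+k)-\hat u(i+k)\le\hat u(j)-\hat u(i)$ for all $k\in\Z$. So $\cQ\hat u(j)\le\cQ\hat u(i)$. Since $\hat u$ is maximal at $j$, also $\cQ\hat u(j)\le0$. Thus \eqref{ij} yields
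\begin{equation}\label{G}
G(j)>G(i),\qquad G(j)\ge\Gamma(u(j)).
\end{equation}

(i) Suppose $u(n_0)=\kappa$, as is always the case under (A). Then $F=0$, and \eqref{G} gives $P(j)>P(i)$ and $P(j)>\Gamma(\kappa)\ge0$. This contradicts Lemma \ref{lem_memory}(1).

(ii) Suppose $u(n_0)<\kappa$. Then (B) holds and $n_0\le\bar n$. Summation by parts gives, for $i\le n<n_0$,
\[
F(n+1)-F(n)=\sum_{y>n_0}[u(y)-u(y-1)]\,p_{y-n-1}.
\]
This is nonnegative and nondecreasing in $n$, because $u$ is nondecreasing on $[n_0,\infty)$ and $(p_k)$ is nonincreasing. Together with Lemma \ref{lem_memory}(2), it shows that once an increment of $G$ is nonnegative, so are all later ones. By \eqref{G}, some increment between $i$ and $j$ is positive. Hence $G$ is nondecreasing on $[j,n_0]$.

Let $k$ be the first point at which $u$ attains its minimum over $[j,n_0]$. Then $u(k)\le u(n_0)<u(j)$, $u(k-1)>u(k)$ and $u(k)\le1$. Lemma \ref{lem_subsuper}(3) gives $\cQ u(k)\le\Gamma(u(k))$. On the other hand,
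\[
\cQ\hat u(j)\le\sum_{y<j}[\hat u(y)-u(j)]\,m_{j-y}\le\sum_{y<j}[\hat u(y)-u(j)]\,m_{k-y}\le\cQ\hat u(k).
\]
The first two inequalities hold because $\hat u\le u(j)$ and $(m_n)$ is nonincreasing. The last holds because $u(j)\ge u(k)$ and $\hat u\ge u(k)$ on $[j,\infty)$. Adding $G(j)\le G(k)$, we obtain
\[
\Gamma(u(j))\le\cQ u(j)\le\cQ u(k)\le\Gamma(u(k)),
\]
which contradicts $u(k)<u(j)$.
\end{proof}

\section{The selection of $a^*$, $c^*$ and $\cB^*$}\label{sec_levels}

\subsection{The limiting function}

\begin{lemma}\label{lem_limit}
Along a subsequence of any sequence $h\downarrow0$, the functions $V^h(\lfloor x/h\rfloor)$ converge locally uniformly on $(0,\infty)$ to some $f\in\mathcal V$ satisfying \eqref{constraint}. Moreover:
\begin{enumerate}
\item For some $x_0\in[0,\infty]$, $f$ is concave on $(0,x_0)$, and convex with $f'\le\kappa$ on $(x_0,\infty)$. Under \textup{(A)}, $f$ is concave on $[0,\infty)$.
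\item If $X$ is regular, then $f(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le n\le n_0$, Proposition \ref{prop_shape} and \eqref{V_bound} give $nh\,u(n)\le V(n)\le nh+C$. Hence $0\le u(n)\le1+C/(nh)$ for all $n\ge1$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $(0,\infty)$ to a nonnegative nondecreasing function $f$ that is Lipschitz away from $0$. Set $f(0):=f(0+)$ and $f:=0$ on $(-\infty,0)$. Then $f\in\mathcal V$, and \eqref{constraint} follows from \eqref{bellman}.

We may assume that $n_0h\to x_0$ in $[0,\infty]$. Then (1) follows from Proposition \ref{prop_shape}.

For (2), the Markov property at a time $\delta>0$ gives
\[
\E\overline{X^h}(\mathbf e_q\wedge\tau_n^h)\le\E\overline{X^h}(\delta)+\p(\tau_n^h>\delta)\,\E\overline{X^h}(\mathbf e_q).
\]
By \eqref{V_bound} and Lemma \ref{lem_chain}(2),
\[
f(x)\le x+C(\sqrt\delta+\delta)+C\,\p\Big(\inf_{t\le\delta}X(t)\ge-x\Big).
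\]
Let $x\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\subsection{The levels}
Fix such a limit $f$. With $\inf\varnothing=\infty$, define
\begin{equation}\label{levels}
\begin{gathered}
a^*:=\inf\{x>0:f'(x)\le1\},\qquad c^*:=\inf\{x>0:f'(x)\le\beta\},\\
B:=\{x\ge c^*:f(x)=f(c^*)+\beta(x-c^*)-K\}.
\end{gathered}
\end{equation}
Then $a^*\le c^*$, and $B=\varnothing$ if $c^*=\infty$.

\begin{lemma}\label{lem_levels}
\begin{enumerate}
\item We have $f'\le1$ on $(a^*,\infty)$, and $\cH f(x)=(x-a^*)^++f(x\wedge a^*)$.
\item The set $B$ is a closed interval. If $\beta\ge\theta$, it is empty or unbounded.
\item If $K>0$, then $c^*\notin B$, and $B$ is the set of $x$ for which equality holds in \eqref{constraint} for some $y$. If $K=0$, then $B$ contains $\{x>0:f'(x)=\beta\}$, and $\min B=c^*$ unless $B$ is empty.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem_limit}(1), each set $\{x>0:f'(x)\le l\}$ is an interval. For $l\ge\kappa$ it is empty or unbounded. Taking $l=1$ gives (1).

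Let $g(x):=f(x)-\beta x$. If $c^*=\infty$, then $g$ is strictly increasing, and (2) and (3) are clear. Otherwise there is $c'\in[c^*,\infty]$ such that $g$ is strictly increasing on $[0,c^*]$, nonincreasing between $c^*$ and $c'$, and strictly increasing after $c'$. If $\beta\ge\theta$, then $c'=\infty$. By \eqref{constraint}, $g\ge g(c^*)-K$ on $[c^*,\infty)$, and $B$ is the set where equality holds. So $B$ is empty or a closed interval with right endpoint $c'$, and it starts at $c^*$ exactly when $K=0$. Finally, $\max_{y\le x}g(y)$ equals $g(x)$ for $x\le c^*$ and $g(x)\vee g(c^*)$ for $x\ge c^*$. This gives (3).
\end{proof}

If $B$ has at most one point, put $\cB^*:=\varnothing$. Otherwise put $\cB^*:=B$, and call its endpoints $b_1^*<b_2^*\le\infty$. By Lemma \ref{lem_levels}, $\pi^*:=\pi_{a^*,c^*,\cB^*}$ is a hybrid band strategy.

The next lemma carries the Bellman equation to the limit and takes the place of smooth fit. Its proof is in Appendix \ref{app_slack}.

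\begin{lemma}\label{lem_slack}
Let $\phi_\eps$ be given by \eqref{phi_eps}.
\begin{enumerate}
\item $\phi_\eps\ge0$, and $\phi_\eps(x)=0$ whenever $[x,x+\eps]\cap\cB^*=\varnothing$.
\item If $K>0$, then $\phi_\eps(x)\le C(1+x)$, with $C$ independent of $\eps$.
\item Suppose $K=0$ and $\cB^*\ne\varnothing$. If $b_1^*>0$ or $X$ is not regular, then $\sup_{[0,b_1^*]}\phi_\eps\to0$ as $\eps\downarrow0$.
\end{enumerate}
\end{lemma}

\section{Optimality of the hybrid band strategy}\label{sec_opt}

In this section $U$ and $\eta$ refer to $\pi^*$. We first check that a possible jump of $f$ at zero contributes nothing at ruin.

\begin{lemma}\label{lem_ruin}
Either $f(0)=0$, or $U(\eta)<0$ a.s.\ on $\{\eta<\infty\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_limit}(2), we may assume that $X$ is not regular. It then has bounded variation and nonnegative drift. By right-continuity, $U(\eta)\le0$.

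Suppose $0\notin\cB^*$. On $\{U(\eta)=0\}$, no dividend is paid in some right neighborhood of $\eta$. By the strong Markov property, $X\ge X(\eta)$ in such a neighborhood a.s. This contradicts the definition of $\eta$, so the event is null.

Suppose $0\in\cB^*$, so that $K=0$ and $a^*=b_1^*=0$. If $\oPi(0+)<\infty$, then $X$ is nondecreasing between isolated downward jumps. Ruin can only occur at one of these, with $U(\eta)<0$.

If $\oPi(0+)=\infty$, write $f=f(0)1_{[0,\infty)}+g$. By Lemma \ref{lem_levels}(1), $g$ is Lipschitz on $\R$. Since $X$ has bounded variation, $\cL g_\eps(0)$ is bounded in $\eps$. Hence $\phi_\eps(0)\ge f(0)\oPi(\eps)-C$, and Lemma \ref{lem_slack}(3) forces $f(0)=0$.
\end{proof}

\begin{theorem}\label{thm_main}
Let $\E|X(1)|<\infty$, $q,r>0$, $0\le\beta\le1$ and $K\ge0$, and suppose that \textup{(A)} or \textup{(B)} holds. Then $v=f$ on $[0,\infty)$, $a^*<\infty$, and the hybrid band strategy $\pi_{a^*,c^*,\cB^*}$ is optimal. In particular, $v$ is concave on $(0,x_0)$ and convex on $(x_0,\infty)$ for some $x_0\in[0,\infty]$, and it is concave under \textup{(A)}.
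\end{theorem}

\begin{proof}
Lemmas \ref{lem_verif}, \ref{lem_limit} and \ref{lem_slack} give $f\ge v$. For the converse, apply \eqref{ito} to $\pi^*$ and let $t\to\infty$. Since $f_\eps$ grows at most linearly and $0\le U(t)\le x+\overline X(t)$ before ruin, we obtain
\[
f_\eps(x)=v_{\pi^*}(x)+\E\big[\e^{-q\eta}f_\eps(U(\eta));\eta<\infty\big]+R_1+R_2+R_3,
\]
where the $R_i$ are now taken with $t=\infty$. We show that the last four terms vanish as $\eps\downarrow0$.

The term at ruin vanishes by Lemma \ref{lem_ruin} and bounded convergence. The integrand of $R_2$ tends to zero uniformly, by Lemma \ref{lem_levels}(1). If $\cB^*=\varnothing$, then $R_1=R_3=0$. So let $\cB^*\ne\varnothing$.

(i) Suppose $K>0$. Before ruin, $U$ stays in $[0,b_1^*)\cup(b_2^*,\infty)$. On this set $\phi_\eps\to0$ boundedly, by Lemma \ref{lem_slack}(1) and (2). Thus $R_1\to0$.

Each extraordinary payment moves the surplus from $\cB^*$ to $c^*$. By \eqref{levels}, each bracket in the sum defining $R_3$ is therefore at most $2\sup_{[0,\infty)}|f_\eps-f|$. Each payment is at least $b_1^*-c^*>0$, so their expected discounted number is finite by \eqref{budget}. Thus $R_3\to0$.

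(ii) Suppose $K=0$. Before ruin, $U$ stays in $[0,b_1^*]\cup(b_2^*,\infty)$, and $\phi_\eps=0$ on the second set. If $b_1^*=0$ and $X$ is regular, ruin occurs as soon as $U$ reaches $0$, so $R_1=0$. Otherwise $R_1\to0$ by Lemma \ref{lem_slack}(3).

For $\eps<b_2^*-b_1^*$ we have $f_\eps'=\beta$ between $b_1^*$ and $b_2^*-\eps$, and $f_\eps'\le1$ on $[b_1^*,\infty)$. The process $L_e^c$ increases only when $U=b_1^*$, and the jumps of $L_e$ move the surplus from $\cB^*$ to $b_1^*$. Hence
\[
R_3\le\E\sum_{s\le\eta}\e^{-qs}\big(\eps\wedge\Delta L_e(s)\big),
\]
which tends to zero by \eqref{budget} and dominated convergence.

Therefore $f=v_{\pi^*}\le v$. If $a^*$ were infinite, $\pi^*$ would pay nothing and $f$ would vanish, contradicting $f'>1$.
\end{proof}

\begin{remark}
Every subsequential limit in Lemma \ref{lem_limit} equals $v$. So the whole family $V^h$ converges, and $v$ can be computed from finite decision problems. The levels are then given by \eqref{levels}.
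\end{remark}

\section{Optimality of pure periodic, barrier and bounded band strategies}\label{sec_regimes}

\subsection{The three regimes}
Let $I:=-\inf_{t\le\mathbf e_\lambda}X(t)$, which is integrable. Paying the whole surplus at the first date yields at least $\theta\,\E[x+X(\mathbf e_\lambda);I\le x]$, so
\begin{equation}\label{lower}
v(x)\ge\theta x-\theta\,\E I.
\end{equation}
A strategy with $L_e\equiv0$ pays nothing before the first date. By \eqref{budget}, it satisfies
\begin{equation}\label{upper}
v_\pi(x)\le\theta x+\E\overline X(\mathbf e_q).
\end{equation}

Under (B), let $v_p$ be the value function for $(\beta,K)=(0,1)$. For these costs $B=\varnothing$, since $v_p$ is nondecreasing. So $v_p$ is the value of the problem with periodic dividends only. It is attained by a pure periodic barrier $a_p<\infty$, and its functions $\phi_\eps$ vanish. Define
\[
\beta_*:=\inf_{0\le y<x}\frac{v_p(x)-v_p(y)+K}{x-y}.
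\]
For $K=0$ this is $\inf v_p'$. By \eqref{upper}, $\beta_*\le\theta$.

\begin{theorem}\label{thm_regimes}
Suppose that \textup{(B)} holds.
\begin{enumerate}
\item If $\beta\le\beta_*$, the pure periodic barrier strategy at $a_p$ is optimal.
\item If $\beta_*<\beta<\theta$, then $\cB^*=[b_1^*,b_2^*]$ with $b_1^*<b_2^*<\infty$. No pure periodic strategy and no hybrid barrier strategy is optimal.
\item If $\beta>\beta_*$ and $\beta\ge\theta$, then $\cB^*=[b_1^*,\infty)$, so a hybrid barrier strategy is optimal.
\end{enumerate}
Under \textup{(A)}, $\cB^*$ is empty or a half-line, and it is a half-line if $\beta>\theta$.
\end{theorem}

\begin{proof}
If $\beta\le\beta_*$, then $v_p$ satisfies \eqref{constraint}, and Lemma \ref{lem_verif} gives (1).

If $\beta>\beta_*$, then $v_p$ violates \eqref{constraint} while $v$ satisfies it. So $v\ne v_p$, no pure periodic strategy is optimal, and $\cB^*\ne\varnothing$. Now (3) follows from Lemma \ref{lem_levels}(2). The expected NPV of a hybrid barrier strategy has slope $\beta$ for large $x$. By \eqref{lower}, it cannot equal $v$ when $\beta<\theta$. This proves (2).

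Under (A), Lemma \ref{lem_levels}(2) gives the first claim. If $\beta>\theta$, then $v(x)\ge\beta x$ and \eqref{upper} exclude $\cB^*=\varnothing$.
\end{proof}

\subsection{Occurrence of the bounded band}
The middle regime is nonempty exactly when $K<K_*$, where
\[
K_*:=\sup_{0\le y\le x}\big\{\theta(x-y)-v_p(x)+v_p(y)\big\}.
\]
In the dual model with positive mean, $v_p'\ge\theta$ by \cite[Section 8.1]{PY}, so $K_*=0$. Downward jumps change this.

\begin{proposition}\label{prop_occurs}
Suppose that \textup{(B)} holds.
\begin{enumerate}
\item If $\int_{(-\infty,-1)}\e^{\gamma|z|}\Pi(\dd z)=\infty$ for every $\gamma>0$, then $K_*>0$ for all $q,r>0$.
\item If $\oPi\not\equiv0$, then for each sufficiently large $\lambda=q+r$ we have $K_*>0$ whenever $\theta=r/\lambda$ is sufficiently small.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $k:=v_p(a_p)-a_p\ge0$. By Lemma \ref{lem_levels}(1),
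\[
y+k1_{\{y\ge a_p\}}\le\cH v_p(y)\le y+k,\qquad y\ge0.
\]
The strong Markov property at the first date gives
\begin{equation}\label{vp}
v_p(x)=\theta\,\E\big[\cH v_p(x+X(\mathbf e_\lambda));I\le x\big].
\end{equation}
Let $\chi(x):=v_p(x)/\theta-x-k-\mu/\lambda$ and $S(x):=\E(I-x)^+$. By the Wiener--Hopf factorization \cite[Section 45]{Sato}, the nonnegative integrable variable $X(\mathbf e_\lambda)+I$ is independent of $I$. Since $\E X(\mathbf e_\lambda)=\mu/\lambda$, \eqref{vp} yields
\begin{equation}\label{chi}
S(x)-C\,\p(I>x-a_p)\le\chi(x)\le S(x).
\end{equation}
So $\chi(x)\to0$ as $x\to\infty$. If $K_*=0$, then $\chi$ is nondecreasing and hence nonpositive. It therefore suffices to find $x$ with $\chi(x)>0$.

(1) If $\chi\le0$, then \eqref{chi} gives
\[
S(x)\le C\,\p(I>x-a_p)\le C\,[S(x-a_p-1)-S(x)].
\]
So $S$ decays exponentially, and $I$ has a finite exponential moment. The same is then true of $X(t)^-$ for some $t>0$. By \cite[Theorem 25.3]{Sato}, this contradicts the hypothesis.

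(2) Let $\ell(y):=\int(y+z)^-\Pi(\dd z)$, which is positive and continuous for $y>0$. Apply optional stopping at the first passage of $1+X$ below zero, and the compensation formula to the deficit at that time. This gives
\[
\E[1+X(\mathbf e_\lambda);I\le1]=1+\lambda^{-1}\E\big[\mu+\ell(1+X(\mathbf e_\lambda));I\le1\big].
\]
By Fatou's lemma, the last expectation has lower limit at least $\mu+\ell(1)$ as $\lambda\to\infty$. For large $\lambda$, \eqref{vp} therefore gives $\chi(1)\ge\ell(1)/(2\lambda)-k$.

Evaluating \eqref{vp} at $a_p$ gives $k\le\theta\,(\E X(\mathbf e_\lambda)^++k)$. Hence $k\to0$ as $\theta\downarrow0$ with $\lambda$ fixed, and $\chi(1)>0$ for small $\theta$.
\end{proof}

\begin{remark}
The bounded band need not be a liquidation region. Let $\mu>0$ and $\sigma>0$, so that $v(0)=0$, and fix $r$. Paying the whole surplus at the $n$th date, with $n$ large, shows that $v_p(1)\to\infty$ as $q\downarrow0$. For small $q$ we thus have $v(1)>1$, which forces $a^*>0$. With heavy-tailed losses, $K<K_*$ and $\beta\in(\beta_*,\theta)$, the optimal levels then satisfy $0<a^*\le c^*\le b_1^*<b_2^*<\infty$.
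\end{remark}

\section{The spectrally negative case}\label{sec_sn}

Suppose that (B) holds, that $X$ has no upward jumps, and that $-X$ is not a subordinator. Let $\psi(s):=\log\E\,\e^{sX(1)}$, and let $\Phi>0$ solve $\psi(\Phi)=\lambda$. Let $W$ be the $\lambda$-scale function: it vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-\lambda)$ for $s>\Phi$.

We use two facts from \cite[Chapter 8]{K}. The function $W_\Phi(x):=\e^{-\Phi x}W(x)$ is nondecreasing. The $\lambda$-resolvent of $X$ killed below $0$ has density $\e^{-\Phi y}W(x)-W(x-y)$, $x,y\ge0$.

\subsection{The upper end of the band}
Fix $a\le c\le b_1$. Let $\tilde v$ be the expected NPV of the hybrid barrier strategy with $\cB=[b_1,\infty)$, extended by zero to $(-\infty,0)$. It is affine on $[b_1,\infty)$; see \cite{PY2} and \cite[Section 5]{ALW} for computations of such functions by scale functions. For $x,b>b_1$, put
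\[
\tilde\phi(x):=(\lambda-\cL)\tilde v(x)-r\big(x-a+\tilde v(a)\big),\qquad J(b):=\int_0^\infty\e^{-\Phi y}\tilde\phi(b+y)\,\dd y.
\]
Both functions are continuous, and $\tilde\phi=\Phi J-J'$.

Let $v_b$ be the expected NPV for $\cB=[b_1,b]$. As there are no upward jumps, $v_b=\tilde v$ on $[0,b]$. For $x>b$, let $\tau$ be the first passage time of $x+X$ below $b$. The strong Markov property and Dynkin's formula give
\[
v_b(x)=\tilde v(x)-\E\int_0^\tau\e^{-\lambda t}\tilde\phi(x+X(t))\,\dd t,
\]
that is,
\begin{equation}\label{vb}
v_b(x)=\tilde v(x)-W(x-b)J(b)+\int_b^xW(x-y)\tilde\phi(y)\,\dd y,\qquad x>b.
\end{equation}

\begin{proposition}
Let $\beta_*<\beta<\theta$ and $(a,c,b_1)=(a^*,c^*,b_1^*)$. Then
\[
b_2^*=\inf\{b>b_1^*:J(b)<0\},\qquad v(x)=\tilde v(x)+\int_{b_2^*}^{x\vee b_2^*}W(x-y)\tilde\phi(y)\,\dd y.
\]
\end{proposition}

\begin{proof}
By \eqref{vb}, $(v_b(x)-\tilde v(x))/W(x-b)\to-J(b)$ as $x\downarrow b$. For $b<b_2^*$ we have $v_b\le v=\tilde v$ near $b$, so $J(b)\ge0$. Since $v_{b_2^*}=v\ge\tilde v$, we have $J(b_2^*)\le0$. Hence $J(b_2^*)=0$, which gives the formula for $v$.

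For $x>b_2^*$, the definition of $B$ and Fubini's theorem now give
\[
0<v(x)-\tilde v(x)=-\int_{[0,x-b_2^*]}\e^{\Phi z}J(x-z)\,\dd W_\Phi(z).
\]
So $J$ takes negative values arbitrarily close to $b_2^*$.
\end{proof}

\subsection{Exponential claims}
Let $X$ be a Cram\'er--Lundberg process with premium rate $\gamma$, claim rate $\omega$, and exponential claims of mean $1/\alpha$. Take $K=0$ and $\omega<\alpha\gamma<\omega+q$. Then $\mu>0$ and
\[
A:=\omega\Big(\frac1\alpha-\frac\gamma{q+\omega}\Big)>0.
\]
We show that if
\begin{equation}\label{range}
\frac r{\lambda+A\alpha\Phi/(\alpha+\Phi)}<\beta<\frac r\lambda,
\end{equation}
then $\pi_{0,0,[0,b]}$ is optimal, where $b$ is the unique positive root of
\begin{equation}\label{root}
\beta A\Big(1-\frac\Phi{\alpha+\Phi}\e^{-\alpha b}\Big)=(r-\lambda\beta)\Big(b+\frac1\Phi\Big).
\end{equation}

For $a=c=b_1=0$, direct computation gives
\[
\tilde v(x)=\beta x+\frac{\beta\gamma}{q+\omega},\qquad\tilde\phi(x)=\beta A(1-\e^{-\alpha x})-(r-\lambda\beta)x.
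\]
Also, $\Phi J(b)$ is the left side of \eqref{root} minus the right side. So $J$ is concave and tends to $-\infty$, and \eqref{range} gives $J(0+)>0$. The root $b$ therefore exists and is unique, and
\[
0\le\tilde\phi(b)=-J'(b)\le(r-\lambda\beta)/\Phi\le\gamma(\theta-\beta),
\]
where we used $\lambda=\psi(\Phi)\le\gamma\Phi$. As $\tilde\phi$ is concave with $\tilde\phi(0+)=0$, it is nonnegative on $(0,b]$.

Here $W$ is a combination of $\e^{\Phi x}$ and one decaying exponential $\e^{-Rx}$, and $W(0)=1/\gamma$. By \eqref{vb} with $J(b)=0$, $v_b$ is continuous on $[0,\infty)$ and equals $\theta x+C_1+C_2\e^{-Rx}$ on $(b,\infty)$. There its derivative moves monotonically from $\beta+\tilde\phi(b)/\gamma\in[\beta,\theta]$ to $\theta$.

Thus $\beta\le v_b'\le\theta$ and $\cH v_b(x)=x+v_b(0)$. It follows that $(\lambda-\cL)v_b-r\cH v_b=\tilde\phi\,1_{(0,b)}\ge0$ a.e.\ on $(0,\infty)$. Lemma \ref{lem_verif} gives $v=v_b$.

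\appendix

\section{Proof of Lemma \ref{lem_chain}}\label{app_chain}

Since $h|[z]_h|\le z^2\wedge|z|$, dominated convergence shows that $h|d_h|$ is bounded and tends to $0$. With $\pm$ the sign of $d_h$,
\begin{align*}
\cL^hg(x)&=\mu g'(x)+\int\big[g(x+[z]_h)-g(x)-[z]_hg'(x)\big]\Pi(\dd z)\\
&\quad+\frac{\sigma^2}{2h^2}\big[g(x+h)-2g(x)+g(x-h)\big]+\frac{|d_h|}h\big[g(x\pm h)-g(x)\mp hg'(x)\big].
\end{align*}
For $g=g^h$, the integrand is bounded by $C(z^2\wedge|z|)$ and the last term is $O(h|d_h|)$. This proves (1).

Applied to $x\mapsto\e^{\mathrm isx}$, (1) gives convergence of the characteristic exponents, and hence of the processes \cite[Corollary VII.3.6]{JS}. The martingale $X^h(t)-\mu t$ is the sum of the compensated jumps of size at most $1$ and the compensated larger jumps. The first part has variance at most $Ct$, and the second has expected total variation at most $Ct$. Doob's inequality completes the proof of (2).

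If $X$ is not regular, it has bounded variation. Then $\sigma=0$, and $d_h$ converges to the drift $\mu-\int z\,\Pi(\dd z)\ge0$. This proves (3).

\section{Proof of Lemma \ref{lem_slack}}\label{app_slack}

The step functions $V^h(\lfloor\cdot/h\rfloor)$ converge to $f$ off the origin and obey \eqref{V_bound}. So their mollifications converge to $f_\eps$ in $C^2$ on compact sets. Since $V^h$ is nondecreasing and $f(0)=f(0+)$, for each $l\in[0,1]$ we have
\begin{equation}\label{maxconv}
\max_{0\le jh\le x}\{V^h(j)-ljh\}\longrightarrow\max_{0\le y\le x}\{f(y)-ly\}
\end{equation}
locally uniformly in $x>0$. The operator $\cL^h$ commutes with mollification. Lemma \ref{lem_chain}(1) and \eqref{maxconv} with $l=1$ therefore give
\begin{equation}\label{philim}
\phi_\eps(x)=\lim_h\int\phi^h\big(\lfloor(x+\eps y)/h\rfloor\big)\rho(y)\,\dd y\ge0,\qquad x\ge0.
\end{equation}
Only points of the compact set $[x+\eps/2,x+\eps]\subset(0,\infty)$ enter this integral.

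\subsection{The case $K>0$}
Let $h<K$, and suppose $\phi^h(n)>0$. Choose $j<n$ with $V(n)=V(j)+\beta h(n-j)-K$. Since $V$ is nondecreasing and $\beta\le1$, we have $h(n-j)\ge K$. By \eqref{bellman} and $\kappa\ge\beta$, we have $V(n+k)\ge V(n)+\beta hk$ for all $k\ge j-n$. Using $V\ge0$ for the remaining $k$, we obtain
\[
V(n+k)-V(n)-\beta hk\ge-V(n)1_{\{hk<-K\}},\qquad k\in\Z.
\]
Hence $\cQ V(n)\ge\beta\mu-\oPi(K)V(n)$. As $H\ge V$,
\[
\phi^h(n)\le(q+\oPi(K))V(n)+|\mu|\le C(1+nh).
\]
With \eqref{philim}, this proves (2).

On a compact subset of $(0,\infty)\setminus B$, the inequality \eqref{constraint} is uniformly strict, by Lemma \ref{lem_levels}(3). By \eqref{maxconv} with $l=\beta$, $\phi^h$ vanishes there for small $h$. The sets $B$ and $\cB^*$ differ by at most one point, so bounded convergence in \eqref{philim} gives (1).

\subsection{The case $K=0$}
Now $u(n)\ge\beta$ for all $n\ge1$. If $\phi^h(n)>0$, then $u(n)=\beta$ by Lemma \ref{lem_subsuper}(1), and so $\cQ u(n)\ge-\beta M_n$. By \eqref{diff} and $\lambda\beta-r\le q$,
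\begin{equation}\label{slope}
\phi^h(n)-\phi^h(n-1)\le h(q+M_n),\qquad1\le n\le\bar n;
\end{equation}
the inequality is trivial when $\phi^h(n)=0$.

By Proposition \ref{prop_shape}, the set $\{nh:1\le n\le\bar n,\ u(n)=\beta\}$ is a lattice interval, and $\phi^h$ vanishes outside it. Passing to a further subsequence, we may assume that it is always empty, or that its endpoints converge to $b_1'\le b_2'$ in $[0,\infty]$.

If it is empty, or if $b_1'=b_2'\in\{0,\infty\}$, then $\phi^h$ eventually vanishes on every compact subset of $(0,\infty)$. If $0<b_1'=b_2'<\infty$, summing \eqref{slope} over the interval gives $\max\phi^h\to0$. In these cases $\phi_\eps\equiv0$, and (1) and (3) hold.

If $b_1'<b_2'$, then $f'=\beta$ on $(b_1',b_2')$. By Lemma \ref{lem_levels}(3), $b_1^*\le b_1'<b_2'\le b_2^*$, and \eqref{philim} gives (1). If $b_1^*>0$, summing \eqref{slope} from the left endpoint of the lattice interval gives
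\[
\sup_{[0,b_1^*]}\phi_\eps\le\eps\,\big(q+\oPi(b_1^*/2)\big).
\]
If $b_1^*=0$ and $X$ is not regular, then $\sigma=0$, and summing from $n=1$ gives
\[
\phi^h(n)\le qnh+\int_0^{nh}\oPi(y)\,\dd y+d_h^-.
\]
By Lemma \ref{lem_chain}(3), $\phi_\eps(0)\le q\eps+\int_0^\eps\oPi(y)\,\dd y$. This tends to zero because $X$ has bounded variation, and (3) follows.

\end{document}
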